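# Function Norms and Depth in ReLU Networks: Four Layers Are as Hard as Any Fixed Number

Claude

*Autonomous unpublished manuscript*

## Abstract

Weighted function norms $\|f\|_{2,Q}$ are natural regularizers for neural networks, and the cost of computing them depends on both the distribution $Q$ and the depth. Existing lower bounds concern particular input domains. We ask at which depths such a norm can first become hard when $Q$ is arbitrary.

Under the non-uniform exponential time hypothesis, we prove that a weighted norm computable in polynomial time at depth 4 is computable in polynomial time at every fixed depth. This holds for every monotone seminorm satisfying a mild tail condition. The reason is geometric. An efficient algorithm forces hyperplane arrangements to have only polynomially many cells of non-negligible weight, and every network of fixed depth can then be compressed to depth 3 with exponentially small error. For weighted $L_q$-norms, an algorithm at depth 3 already gives quasi-polynomial time at every fixed depth. We also characterize the seminorms that remain tractable at unbounded depth.

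## 1 Introduction

A penalty on the weights of a network is not a property of the function that the network computes. For this reason, Rannen Triki, Berman and Blaschko [1] proposed to penalize
$$\|f\|_{2,Q}=\big(\mathbb E_{x\sim Q}\,f(x)^2\big)^{1/2}.$$
They justified estimating it from samples by showing that the exact value of any function norm is NP-hard to compute for ReLU networks of depth 4. Their argument uses the fact that a norm vanishes only at zero, so it does not apply when $Q$ ignores part of the input space.

They suggest three choices of $Q$, and these behave differently (Section 5).

- For a Gaussian, the norm is easy at depth 2 and hard at depth 3.
- For a generative model with fixed latent dimension, it is easy at every fixed depth and hard at unbounded depth.
- For a pool of unlabeled data, it is always easy.

This raises a question: *can the threshold lie anywhere else?* For instance, can $Q$ be designed so that its norm is easy at depth 7 and hard at depth 8?

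Later work has sharpened the hardness result on standard domains. Testing whether a network is zero is polynomial at depth 2 and coNP-hard at depth 3 [2]. For several verification problems on $\mathbb R^d$, enumerating linear regions is essentially optimal under the exponential time hypothesis [3]. Certified numerical methods for function norms appear in [4]. These results do not classify distributions. The closest idea that we know is due to Impagliazzo et al. [5], who turn an efficient algorithm for a sufficiently sensitive property of Boolean functions into a satisfiability algorithm.

Depth reduction has been studied separately. A deep ReLU network can be flattened by listing its linear regions [6], and two hidden layers suffice for exact representation [7]. To transfer an algorithm between depths, however, the shallow network must be constructed in polynomial time, although the deep one may have exponentially many regions.

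In this work we show that the threshold cannot be any finite depth above 4 (Section 3). We identify a geometric quantity, the cell growth of a seminorm (Section 2), and prove that it determines whether an algorithm at depth 3 extends to larger depths. Section 4 treats unbounded depth and derives a statistical consequence.

## 2 Weighted norms and their computation

Write $[u]_+=\max(u,0)$. A network of *depth* $L$ has $L-1$ hidden ReLU layers and an affine scalar output, as in [1]. Weights are rational, and the *size* $s\ge d$ is the bit length of the description.

**Definition 1 (Lattice seminorm).** A lattice seminorm $\nu$ consists of one seminorm on the continuous piecewise linear functions $\mathbb R^d\to\mathbb R$ for each $d$, such that:

1. $\nu(1)\le1$, and $|f|\le|g|$ implies $\nu(f)\le\nu(g)$;
2. for some constant $c$ and all $d,t\ge1$, we have $\nu\big([\|x\|_1-2^{(d+t)^c}]_+\big)\le2^{-t}$.

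The main examples are the *weighted norms* $\|\cdot\|_{q,Q}$, where $1\le q\le\infty$ and $Q=(Q_d)$ is a family of probability measures. We always assume condition 2. It holds for measures on the unit cube, and for standard Gaussians when $q<\infty$. Other examples are the supremum over any subset of the cube, and $\sup_Q\|f\|_{2,Q}$ over any set of distributions on the cube.

**Definition 2 (Tractability).** We call $\nu$ *tractable at depth $L$* if $\nu(f)$ can be computed to within $2^{-k}$ in time polynomial in $s+k$, for all networks $f$ of depth at most $L$. It is *tractable at unbounded depth* if one such algorithm handles all networks.

Monte Carlo estimation does not meet this definition, since its cost is exponential in $k$.

**Definition 3 (Cell growth).** For affine functions $g_1,\dots,g_N$ and $\sigma\in\{\pm1\}^N$, let
$$\chi_\sigma=\Big[1-\sum_i[2-\sigma_ig_i]_+\Big]_+ .$$
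The *cell growth* $K_\nu(n)$ is the largest number of patterns $\sigma$ with $\nu(\chi_\sigma)>2^{-n}$, over all lists $g_1,\dots,g_N$ of total size at most $n$. We call these patterns *heavy*.

The function $\chi_\sigma$ has depth 3 and takes values in $[0,1]$. It equals 1 where all $\sigma_ig_i\ge2$, and it vanishes unless all $\sigma_ig_i>1$. Thus $K_\nu$ counts the cells of an arrangement that $\nu$ can see.

Our lower bounds use the non-uniform exponential time hypothesis, in the following form.

**(H)** *There is $\delta>0$ such that, for all sufficiently large $m$, 3-SAT on $m$ variables has no Boolean circuits of size $2^{\delta m}$.*

## 3 Completeness of depth four

**Proposition 1.** *Assume (H). For every lattice seminorm $\nu$, the following are equivalent:*

1. *$\nu$ is tractable at depth 4.*
2. *$\nu$ is tractable at depth 3, and $K_\nu(n)=n^{O(1)}$.*
3. *For networks of any depth $L$, $\nu(f)$ can be computed to within $2^{-k}$ in time $(s+k)^{O(L)}$.*

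The proof rests on two lemmas. The first shows that every family of many heavy cells can encode satisfiability, however the cells are placed.

**Lemma 1.** *Assume (H).*

*(a) If $\nu$ is tractable at depth 4, then $K_\nu(n)=n^{O(1)}$. For $\nu=\|\cdot\|_{1,Q}$ and $\nu=\|\cdot\|_{\infty,Q}$, tractability at depth 3 suffices.*

*(b) If $q<\infty$ and $\nu=\|\cdot\|_{q,Q}$ is tractable at depth 3, then $K_\nu(n)=n^{O(\log n)}$.*

*Proof.* See Section A of the Supplementary Material. ∎

The second lemma is unconditional.

**Lemma 2.** *Let $\nu$ be tractable at depth 3. Given $k$ and a network $f$ of depth $L$ and size $s$, one can construct a network $F$ of depth 3 with $\nu(F-f)\le2^{-k}$:*

- *in time $(s+k)^{O(L)}$, if $K_\nu(n)=n^{O(1)}$;*
- *in time $2^{O(L^2\log^4(s+k))}$, if $K_\nu(n)=n^{O(\log n)}$.*

*Proof.* See Section B. ∎

*Proof of Proposition 1.* Lemma 1(a) gives $1\Rightarrow2$. For $2\Rightarrow3$, construct $F$ by Lemma 2, evaluate $\nu(F)$, and use $|\nu(F)-\nu(f)|\le\nu(F-f)$. The implication $3\Rightarrow1$ is immediate. ∎

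**Corollary 1.** *Assume (H), and let $\|\cdot\|_{q,Q}$ be tractable at depth 3. Then it is computable in quasi-polynomial time at every fixed depth, and in polynomial time if $q\in\{1,\infty\}$. In particular, computing it to within $2^{-k}$ is not NP-hard at any fixed depth.*

*Proof.* Combine the two lemmas. NP-hardness would give a quasi-polynomial algorithm for 3-SAT, contrary to (H). ∎

## 4 Unbounded depth and generalization

When the depth may grow, a much stronger restriction appears. Define the *mass* of a set $A\subseteq\mathbb R^d$ by
$$\operatorname{mass}(A)=\inf\{\nu(h):h\ge\mathbf 1_A\}.$$
Mass is monotone and finitely subadditive. For $\nu=\|\cdot\|_{2,Q}$ and measurable $A$, it is at least $Q(A)^{1/2}$.

**Proposition 2.** *Assume (H). A lattice seminorm is tractable at unbounded depth if and only if both of the following hold:*

1. *It is tractable at depth 3.*
2. *In time polynomial in $d+t$, one can list cubes of $\ell_\infty$-radius $2^{-t}$ that cover $\mathbb R^d$ up to a set of mass at most $2^{-t}$.*

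The proof is in Section C.

Tractability at depth 4 also has a statistical consequence. One sample of polynomial size estimates the norm of all Lipschitz functions at once, including networks of any size trained on that sample.

**Proposition 3.** *Assume (H). Let $Q_d$ be supported on $[0,1]^d$, and let $\|\cdot\|_{2,Q}$ be tractable at depth 4. There is a constant $C$ such that, for $0<\varepsilon<1/2$ and $m\ge(d/\varepsilon)^C$ independent samples $z_j\sim Q_d$,*
$$\mathbb E\sup_f\Big|\|f\|_{2,Q}^2-\frac1m\sum_{j=1}^m f(z_j)^2\Big|\le\varepsilon .$$
*The supremum is over all $f:[0,1]^d\to[-1,1]$ that are 1-Lipschitz for the $\ell_\infty$ metric.*

The proof is in Section D.

## 5 Examples

We return to the three distributions of [1], taking $q=2$ and assuming (H).

In fixed dimension, the Gaussian integral of a polynomial over a rational polyhedron can be computed to $k$ bits in polynomial time. To do so, truncate to a box, replace the density by a Taylor polynomial, and integrate over a triangulation. We use this fact in the first two examples.

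### 5.1 Gaussian samples

Let $Q_d=\mathcal N(0,I_d)$. At depth 2, expanding $f^2$ gives one two-dimensional Gaussian integral for each pair of neurons, as in [8]. The norm is therefore tractable at depth 2.

For $g_i=x_i$, all $2^d$ patterns satisfy $\nu(\chi_\sigma)\ge2^{-O(d)}$. By Lemma 1(b), the norm is not tractable at depth 3. Thus tractability at depth 2 does not propagate.

### 5.2 A generative model

Let $Q_d$ be the law of $G_d(z)$. Here $z$ is standard Gaussian in a fixed dimension, and $G_d$ is a ReLU decoder of fixed depth that can be constructed in time polynomial in $d$. For $f$ of fixed depth, the linear regions of $f\circ G_d$ can be enumerated in polynomial time. The norm is therefore tractable at every fixed depth.

If some $G_d$ is nonconstant, it is affine and nonconstant on a ball. The preimage of $t^{O(1)}$ cubes of radius $2^{-t}$ occupies a vanishing fraction of that ball as $t\to\infty$. Proposition 2 then excludes tractability at unbounded depth.

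### 5.3 Unlabeled data

If $Q_d$ is uniform on an explicit set of polynomial size, forward passes compute the norm at any depth. Proposition 2 shows that, up to exponentially small errors and a choice of weights, only such distributions are tractable at unbounded depth.

## 6 Discussion and Conclusions

Depth 4 appeared in [1] as the depth of one reduction. Under (H), it is complete for all fixed depths, separately for each distribution and each lattice seminorm. A seminorm that is tractable at depth 4 also cannot witness a superpolynomial size separation between depth 3 and any larger fixed depth.

Some complexity assumption is needed for Proposition 1. If $\mathrm{FP}=\#\mathrm P$, then Riemann sums make the Gaussian norm tractable at every depth, although its cell growth is superpolynomial.

For $1<q<\infty$, we have not determined whether the quasi-polynomial bound in Corollary 1 can be made polynomial. Our proofs use monotonicity, so they do not cover Sobolev norms. They also place no restriction on estimation to inverse-polynomial accuracy.

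---

# Supplementary Material

*Section A bounds the cell growth of tractable seminorms. Section B constructs the network of depth 3. Section C treats unbounded depth, and Section D proves the uniform estimate.*

## A Cell growth of tractable seminorms

### A.1 Definitions

An instance of positive 1-in-3-SAT is a set of triples from $m$ Boolean variables. A solution gives the value 1 to exactly one variable in each triple.

The sparsification lemma [9] rewrites a 3-CNF, for any $\epsilon>0$, as a disjunction of at most $2^{\epsilon m}$ formulas with $O_\epsilon(m)$ clauses, in time $2^{\epsilon m}m^{O(1)}$. The standard reduction to positive 1-in-3-SAT [10] uses a constant number of new variables per clause and per variable. Hence (H) implies that positive 1-in-3-SAT needs circuits of size $2^{\delta'm}$, for some $\delta'>0$ and all large $m$.

Fix $n$ and a list $g_1,\dots,g_N$ of size at most $n$ with $K=K_\nu(n)$ heavy patterns. This list will be hardwired into our circuits. We may assume $K\ge9$.

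### A.2 Proof of Lemma 1(a)

We hash cells to assignments, in the manner of [11]. Put $m=\lfloor\log_3K\rfloor-1$, so that $m\le N\le n$. Let
$$y_i=[g_i]_+-[g_i-1]_+\in[0,1].$$
Wherever $\chi_\sigma>0$, we have $y=(1+\sigma)/2$.

Choose $A\in\{0,1,2\}^{m\times N}$ and $b\in\{0,1,2\}^m$ uniformly at random, and put $\theta=Ay+b$. For an instance with $m$ variables, define
$$h=1-10\sum_j\operatorname{dist}\big(\theta_j,\{0,1\}+3\mathbb Z\big)-10\sum_{\text{triples }\{u,v,w\}}\operatorname{dist}\big(\theta_u+\theta_v+\theta_w,\,1+3\mathbb Z\big).$$
Each distance function has $O(N)$ linear pieces on the relevant range. So $h$ has depth 3, $[h]_+$ has depth 4, and both have size $n^{O(1)}$.

**Instances without a solution.** Suppose $h(x)>0$ for some $x$. Then every distance is below $1/10$. Round each $\theta_j$ to the nearest integer, which is 0 or 1 modulo 3. For each triple, the rounded sum is an integer within $4/10$ of $1+3\mathbb Z$, so it is 1 modulo 3. The residues therefore form a solution. Hence an instance without a solution has $[h]_+=0$.

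**Instances with a solution.** Fix a solution $z$. As $\sigma$ ranges over the heavy patterns, the vectors $A(1+\sigma)/2+b$ modulo 3 are uniform and pairwise independent. The number of them equal to $z$ has mean $K3^{-m}\ge3$ and variance at most its mean. By Chebyshev's inequality, with probability at least $2/3$ some heavy $\sigma$ is mapped to $z$. In that case $h=1$ wherever $\chi_\sigma>0$, and
$$\nu([h]_+)\ge\nu(\chi_\sigma)>2^{-n}.$$

**The circuit.** Computing $\nu([h]_+)$ to within $2^{-n-2}$ distinguishes the two outcomes. There are at most $2^{m^3}$ instances. By a union bound, some fixed list of $m^3$ choices of $(A,b)$ contains a successful choice for every solvable instance. This gives a circuit of size $n^{O(1)}$ for positive 1-in-3-SAT on $m$ variables. Thus $m=O(\log n)$ and $K=n^{O(1)}$.

**The cases $q=1,\infty$.** Choose $M=n^{O(1)}$ with $h\ge-M$. Then
$$\|[h]_+\|_{\infty,Q}=\big[\|h+M\|_{\infty,Q}-M\big]_+,\qquad 2\|[h]_+\|_{1,Q}=\|h\|_{1,Q}+\|h+M\|_{1,Q}-M .$$
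The right-hand sides involve only networks of depth 3. ∎

### A.3 Proof of Lemma 1(b)

Let $m$ be the largest number of coordinates on which the heavy patterns take all $2^m$ values, and renumber these coordinates as $1,\dots,m$. The Sauer–Shelah lemma [12] gives $K\le\sum_{i\le m}\binom Ni\le(N+1)^m$.

Put $a=\lceil q(n+2)\rceil+m$, and divide $(-1,1)$ into $2^a$ equal intervals. For each $j\le m$, choose one whose interior contains $g_j(x)$ with $Q$-probability at most $2^{-a}$. Let $y_j$ be the ramp function of $g_j$ that rises from 0 to 1 across this interval. Then $y\in\{0,1\}^m$ outside an event of probability at most $2^{-q(n+2)}$. Moreover, $y_j=(1+\sigma_j)/2$ wherever $\chi_\sigma>0$.

For an instance with triples $\{u_r,v_r,w_r\}$, put
$$E=\sum_r4^r(y_{u_r}+y_{v_r}+y_{w_r}-1),\qquad h=[E+1]_+-2[E]_++[E-1]_+ .$$
The network $h$ has depth 3, size $n^{O(1)}$ and values in $[0,1]$. For Boolean $y$, each factor in parentheses lies in $\{-1,0,1,2\}$. So the integer $E$ vanishes exactly when $y$ is a solution.

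If there is no solution, then $\nu(h)\le2^{-n-2}$. If there is one, then $h\ge\chi_\sigma$ for some heavy $\sigma$, and $\nu(h)>2^{-n}$. Hardwiring the ramps gives a circuit of size $n^{O(1)}$, so $m=O(\log n)$. ∎

## B Compression to depth three

Throughout this section, $\nu$ is tractable at depth 3. We write $\Phi(n)$ for a bound of the form $(n+K_\nu(n^c))^c$, where $c$ depends only on $\nu$. The parameters $t$ and $R$ are given in unary.

### B.1 Listing the visible cells

**Lemma 3.** *Given affine functions $g_1,\dots,g_N$ and positive integers $t,R$, of total size $n$, one can compute the following in time $\Phi(n)$.*

*(a) A list of patterns $\sigma$ whose padded cells $\{x:\sigma_ig_i(x)\ge-1\text{ for all }i\}$ cover $\mathbb R^d$ up to mass $2^{-t}$.*

*(b) A set $V\subseteq\{0,\dots,R\}^N$ such that, outside a set of mass at most $2^{-t}$, every $x$ has some $v\in V$ with $|\bar g_i(x)-v_i|\le1$ for all $i$. Here $\bar g_i=\min(R,[g_i]_+)$.*

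*Proof.* (a) We use a shifting argument, as in [13]. For $j=0,\dots,N$, put
$$g_i^j=4(N+1)\Big(g_i-\frac j{N+1}\Big).$$
For given $x$ and $i$, at most one $j$ has $|g_i^j(x)|<2$. Hence for each $x$ there are $j$ and $\sigma$ with $\sigma_ig_i^j(x)\ge2$ for all $i$. These inequalities imply $\sigma_ig_i(x)\ge-1$.

For each $j$, grow patterns one coordinate at a time. Put $t'=t+2N+3$. For each prefix $\sigma$ reached, form $\chi_\sigma$ from the corresponding functions $g_i^j$, and estimate $\nu(\chi_\sigma)$ to within $2^{-t'}$. Keep the prefix if the estimate exceeds $2\cdot2^{-t'}$. Output all complete patterns that are kept.

A kept prefix has $\nu(\chi_\sigma)>2^{-t'}$, so at most $K_\nu(n^{O(1)})$ prefixes are kept at each step. A discarded prefix has $\nu(\chi_\sigma)\le3\cdot2^{-t'}$. Every uncovered point satisfies $\chi_\sigma(x)=1$ for some $j$ and some discarded prefix. The uncovered mass is therefore at most $(N+1)2^{N+1}\cdot3\cdot2^{-t'}\le2^{-t}$.

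(b) Apply (a) to the functions $4(g_i-r-\frac12)$ for $0\le r<R$. For each pattern, let $v_i$ be the number of indices $r$ with sign $+$. On the padded cell, sign $+$ requires $r\le g_i(x)-\frac14$, and sign $-$ requires $r\ge g_i(x)-\frac34$. The plus signs therefore form an initial segment, and $|\bar g_i(x)-v_i|\le\frac34$. ∎

### B.2 Gluing affine pieces

A second-layer neuron can localize an affine function to a polyhedron by subtracting a steep penalty, as in [14]. Adding such neurons leaves large errors near cell boundaries. A seminorm such as the supremum detects these errors, however thin the boundary layers are. We cancel them with an inclusion–exclusion identity.

Let $p_+(u)=[-u]_+$, $p_-(u)=[u]_+$ and $p_0(u)=|u|$. The numbers $p_+(u)$ and $p_-(u)$ are $0$ and $|u|$ in some order. So every function $\Psi$ satisfies
$$\Psi(p_+(u))+\Psi(p_-(u))-\Psi(p_0(u))=\Psi(0).$$
Applying this to one coordinate at a time gives
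$$\sum_{\omega\in\{+,-,0\}^N}\epsilon_\omega\,\Psi\Big(\sum_ip_{\omega_i}(u_i)\Big)=\Psi(0),\qquad\epsilon_\omega=(-1)^{\#\{i:\,\omega_i=0\}}.\tag{1}$$
The next lemma shows that few of these $3^N$ terms are needed. Write $T_\rho(x)=[\|x\|_1-\rho/2]_+$.

**Lemma 4.** *Suppose we are given affine functions $h_1,\dots,h_N$, finitely many pairs $(I_r,\ell_r)$ with $I_r\subseteq\{1,\dots,N\}$ and $\ell_r$ affine, and positive integers $W,\rho,t$. Let $n$ be their total size. Suppose that a network $f$ and a number $\eta\ge0$ satisfy:*

1. *$|f(x)|$ and all $|\ell_r(x)|$ are at most $W(1+\max(\rho,\|x\|_1))$;*
2. *$|f-\ell_r|\le\eta$ on $\{h_i\ge-2\text{ for all }i\in I_r\}$;*
3. *the polyhedra $P_r=\{h_i\ge-1\text{ for all }i\in I_r\}$ cover the ball $\|x\|_1\le\rho$ up to mass $2^{-t}$.*

*Then in time $\Phi(n)$ one can construct a network $F$ of depth 3 with*
$$\nu(F-f)\le\Phi(n)\big(\eta+W\rho\,2^{-t}+W\nu(T_\rho)\big).$$

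*Proof.* Put $R=6N+1$, $g_i=R(h_i+2)$ and $B=W(1+\rho)$. Obtain $V$ from Lemma 3(b).

**Choice of thresholds.** For $\lambda\in\{1,\dots,6N\}^N$ and $v\in V$, let $\Sigma_v$ be the set of $\omega\in\{+,-,0\}^N$ such that
$$v_i\ge\lambda_i+2\ \Rightarrow\ \omega_i=+,\qquad v_i\le\lambda_i-2\ \Rightarrow\ \omega_i=- .$$
For uniformly random $\lambda$, the coordinates are independent, and each is unconstrained with probability at most $1/(2N)$. Hence $\mathbb E|\Sigma_v|\le(1+1/N)^N<3$. The conditional expectations are explicit products. Fixing the $\lambda_i$ one at a time therefore finds thresholds with $\sum_v|\Sigma_v|\le3|V|$.

**The network.** Let $\Sigma$ consist of those $\omega\in\bigcup_v\Sigma_v$ that equal $+$ on the whole of some $I_r$. For each $\omega\in\Sigma$, fix one such index $r(\omega)$. Define
$$\pi_\omega=\sum_ip_{\omega_i}(g_i-\lambda_i),\qquad F=-B+\sum_{\omega\in\Sigma}\epsilon_\omega\big[B+\ell_{r(\omega)}-4B\pi_\omega\big]_+ .$$
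The first hidden layer computes $[\pm(g_i-\lambda_i)]_+$ and $[\pm x_j]_+$. The second has $|\Sigma|\le3|V|$ neurons.

**Error at good points.** Call $x$ *good* if it lies in the ball, lies in some $P_r$, and is approximated by some $v\in V$ as in Lemma 3(b). Say that $\omega$ *touches* $x$ if $\pi_\omega(x)<1/2$. In that case $g_i(x)\ge\lambda_i+1$ forces $\omega_i=+$, and $g_i(x)\le\lambda_i-1$ forces $\omega_i=-$.

Let $x$ be good, and let $\omega$ touch $x$.

- If $v_i\ge\lambda_i+2$, then $g_i(x)\ge\lambda_i+1$. If $v_i\le\lambda_i-2$, then $g_i(x)\le\lambda_i-1$. Hence $\omega\in\Sigma_v$.
- For $i\in I_r$, we have $g_i(x)\ge R\ge\lambda_i+1$. Hence $\omega\in\Sigma$.
- For $i\in I_{r(\omega)}$, we have $\omega_i=+$, so $g_i(x)>\lambda_i-\frac12>0$. Condition 2 then gives $|f(x)-\ell_{r(\omega)}(x)|\le\eta$.

If $\omega$ does not touch $x$, then $[B+a-4B\pi_\omega(x)]_+=0$ for every $|a|\le B$.

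Now apply (1) with $u_i=g_i(x)-\lambda_i$ and $\Psi(u)=[B+f(x)-4Bu]_+$. Since $\Psi(0)=B+f(x)$, we get
$$f(x)=-B+\sum_{\omega\text{ touches }x}\epsilon_\omega\big[B+f(x)-4B\pi_\omega(x)\big]_+ .$$
Comparing this with $F(x)$ term by term gives $|F(x)-f(x)|\le|\Sigma|\eta$.

**Error elsewhere.** The other points of the ball have mass at most $2^{1-t}$, and on them $|F-f|\le(2|\Sigma|+2)B$. Outside the ball,
$$|F-f|\le(2|\Sigma|+2)W(1+\|x\|_1)\le(2|\Sigma|+2)\,4WT_\rho .$$
Monotonicity and the triangle inequality give
$$\nu(F-f)\le|\Sigma|\eta+(2|\Sigma|+2)\big(2^{1-t}B+4W\nu(T_\rho)\big).$$
Since $B\le2W\rho$, the lemma follows. ∎

### B.3 Proof of Lemma 2

**Linearization.** Let $\alpha$ assign a sign to each hidden neuron of $f$. Replace each activation by the identity if its sign is $+$, and by zero otherwise. The input to neuron $i$ becomes an affine function $a_i^\alpha$, which depends only on the signs in earlier layers. The output becomes an affine function $\ell_\alpha$. All these functions have size $s^{O(1)}$. Put
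$$P_\alpha(\tau)=\{x:\alpha_ia_i^\alpha(x)\ge-\tau\text{ for all }i\}.$$

On $P_\alpha(\tau)$, the output of each linearized neuron differs from $[a_i^\alpha]_+$ by at most $\tau$. The ReLU is 1-Lipschitz, and the sum over all paths of the absolute products of weights is $2^{O(s)}$. So for some integer $W=2^{O(s)}$,
$$|f-\ell_\alpha|\le W\tau\ \text{ on }P_\alpha(\tau),\qquad |f|,\,|\ell_\alpha|\le W(1+\|x\|_1)\ \text{ everywhere}.$$

**Parameters.** Let $b=(s+k)^{c_0}$, where the constant $c_0$ is chosen below, and put $\tau=2^{-b}$. By Definition 1, there is a power of two $\rho=2^{b^{O(1)}}$ with $\nu(T_\rho)\le2^{-b}$. Put $t=b+\log_2\rho$.

**Listing the regions.** We construct patterns $\alpha$ layer by layer. For each retained pattern on the earlier layers, apply Lemma 3(a) to the functions $a_i^\alpha/\tau$ of the next layer, with parameter $t+s+1$. Retain the extensions that it returns.

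There are at most $2^{s+1}$ calls, so their exceptional sets have total mass at most $2^{-t}$. By induction on the layers, every other point lies in $P_\alpha(\tau)$ for some retained complete pattern. There are at most $\Phi(b^{O(1)})^L$ such patterns.

**Gluing.** Apply Lemma 4 with the functions $\alpha_ia_i^\alpha/\tau$ as the $h_i$, with one pair $(I_\alpha,\ell_\alpha)$ for each retained pattern, and with $\eta=2W\tau$. The total time is at most
$$J=\Phi\big(\Phi(b^{O(1)})^{O(L)}\big),$$
and the error is at most $4JW2^{-b}$.

If $K_\nu(n)=n^{O(1)}$, then $\log J=O(L\log b)$. If $K_\nu(n)=n^{O(\log n)}$, then $\log J=O(L^2\log^4b)$. The implied constants do not depend on $c_0$, and $L\le s$. In both cases a sufficiently large $c_0$ makes the error at most $2^{-k}$, and the time is as stated. ∎

## C Proof of Proposition 2

**Necessity.** Let $\nu$ be tractable at unbounded depth. The proofs of Lemma 1(a) and Lemma 3(a) use that the $g_i$ are affine only to bound the depth. Lemma 3(a) therefore holds, in polynomial time, for arbitrary networks $g_i$.

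Choose a power of two $\rho=2^{(d+t)^{O(1)}}\ge2$ with $\nu(T_\rho)\le2^{-t-1}$. Then the complement of $[-\rho,\rho]^d$ has mass at most $2^{-t-1}$. For each coordinate $i$, each integer $r$ with $-\log_2(4\rho)\le r\le t$, and each $\phi\in\{0,\frac18,\dots,\frac78\}$, take a network that equals
$$g_{i,r,\phi}(x)=32\Big(\operatorname{dist}(2^rx_i-\phi,\mathbb Z)-\frac18\Big)$$
on $[-\rho,\rho]^d$. Iterating the tent map gives such networks of polynomial size [15]. List padded cells for these networks that cover $\mathbb R^d$ up to mass $2^{-t-1}$.

Suppose two points of $[-\rho,\rho]^d$ satisfy $2^r|x_i-x_i'|\in[\frac14,\frac12]$. Some $\phi$ is within $1/16$ of $2^rx_i$ modulo 1. Then $g_{i,r,\phi}(x)\le-2$ and $g_{i,r,\phi}(x')\ge2$, so the two points share no padded cell.

For each listed cell and each coordinate, start with the interval $[-\rho,\rho]$ and process $r$ in increasing order. Before step $r$, the interval has length at most $2^{-r-1}$, so the functions with index $r$ have $O(1)$ pieces on it. Replace the interval by the convex hull of its points that satisfy the cell's constraints with index $r$. If there are none, discard the cell. By the previous paragraph, the new length is at most $2^{-r-2}$.

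This procedure computes a cube of radius $2^{-t}$ containing the part of the cell inside $[-\rho,\rho]^d$, as required.

**Sufficiency.** We first bound $K_\nu$. Affine functions of size at most $n$ are $2^{O(n)}$-Lipschitz. So for a suitable $t=O(n)$ with $t\ge n$, each listed cube meets at most one of the sets $\{\chi_\sigma>0\}$. If such a set meets no cube, then $\nu(\chi_\sigma)\le2^{-t}$ and $\sigma$ is not heavy. Hence $K_\nu(n)=n^{O(1)}$.

Given $f$ and $k$, choose $b,\rho,t$ as in Section B.3. List the cubes of radius $2^{-t}$, and discard those that miss the ball $\|x\|_1\le\rho$. For a cube with center $z_r$, use the constraint functions $\pm2^t(x_i-z_{r,i})$ and the constant function $\ell_r=f(z_r)$.

Lemma 4 applies with $W=2^{O(s)}$ and $\eta=2^{O(s)-t}$. In time $b^{O(1)}$ it gives a network $F$ of depth 3 with $\nu(F-f)\le b^{O(1)}2^{O(s)-b}$. For large $c_0$ this is at most $2^{-k-1}$, whatever the depth of $f$. Evaluating $\nu(F)$ to within $2^{-k-1}$ completes the algorithm. ∎

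## D Proof of Proposition 3

By Lemma 1(a), $K_\nu$ is polynomially bounded. Apply Lemma 3(b) to $g_i=Rx_i$, with $R=\lceil32/\varepsilon\rceil$ and $t=\lceil\log_2(8/\varepsilon)\rceil$. This partitions the cube into an exceptional set of probability at most $\varepsilon/8$ and $M\le(d/\varepsilon)^{O(1)}$ Borel sets $A_1,\dots,A_M$ of diameter at most $2/R$.

Let $\widehat Q$ be the empirical measure. On each $A_j$, the function $f^2$ varies by at most $4/R$. Replace $f^2$ by one of its values on each $A_j$, and by zero on the exceptional set. The expected supremum is then at most
$$\frac8R+\frac\varepsilon4+\sum_j\mathbb E\,\big|Q(A_j)-\widehat Q(A_j)\big|\ \le\ \frac\varepsilon2+\sum_j\sqrt{\frac{Q(A_j)}m}\ \le\ \frac\varepsilon2+\sqrt{\frac Mm}.$$
This is at most $\varepsilon$ once $m\ge4M/\varepsilon^2$. ∎
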